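\documentclass[11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}{Example}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\Sol}{\operatorname{Sol}}
\newcommand{\vol}{\operatorname{vol}}

\title[Sharp stability of the hybrid method]{Multi-objective convex polynomial optimization and sharp stability of the hybrid method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
For a multi-objective problem with convex polynomial data in $n$ variables, the hybrid method turns a feasible reference point $z$ into an efficient solution. We determine how this solution depends on $z$, without any constraint qualification. Let $D_k$ be the product of the $k$ largest degrees in the data. First, we prove a local error bound for convex polynomial systems with exponent $1/D_n$, uniformly in the right-hand side. This closes the gap left by the bound of Borwein, Li and Yao. Then, we show that the output of the hybrid method is H\"older continuous in $z$ with exponent $1/D_{n-1}$. Finally, for a compact feasible set with interior and unique outputs, we show that $O(\epsilon^{-\kappa}\log(1/\epsilon))$ random reference points recover the efficient set to accuracy $\epsilon$, where $\kappa=D_0+\cdots+D_{n-1}$. All three exponents are best possible. For two objectives of even degree $d\ge4$ with a strictly convex sum, no constraints and $n\ge3$, the exact H\"older exponent is $4/(d(d-1))$.
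\end{abstract}
\maketitle

\section{Introduction}

Let $f_1,\ldots,f_p$ and $g_1,\ldots,g_m$ be convex polynomials on $\R^n$, and put $f:=(f_1,\ldots,f_p)$. We consider the multi-objective problem
\begin{equation}\label{MP}
\mathrm{Min}_{\R^p_+}\ f(x)\quad\text{subject to}\quad g_i(x)\le0,\ i=1,\ldots,m.\tag{MP}
\end{equation}
Its feasible set $K$ is assumed nonempty. Inequalities between vectors are read componentwise.

\begin{definition}
A point $\bar x\in K$ is an \emph{efficient solution} if every $x\in K$ with $f(x)\le f(\bar x)$ satisfies $f(x)=f(\bar x)$. The set of efficient solutions is denoted by $E$.
\end{definition}

\subsection{The hybrid method}
Fix $\lambda\in\operatorname{int}\R^p_+$ and put $F:=\lambda^Tf$. Given a \emph{reference point} $z\in K$, the hybrid method solves
\begin{equation}\label{Pz}
\bar f_z:=\min_{x\in K_z}F(x),\qquad K_z:=\{x\in K: f(x)\le f(z)\}.\tag{${\rm P}_z$}
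\end{equation}
We write $\Sol(z)$ for the solution set, and $H(z)$ for the solution when it is unique. Every point of $\Sol(z)$ is efficient, and every efficient $z$ belongs to $\Sol(z)$; see \cite{GMP}.

Lee, Sisarat and Jiao \cite{LSJ} solve \eqref{Pz} by semidefinite programming relaxations, one $z$ at a time. They then draw the efficient set of a test problem by repeating this for $1000$ arbitrarily chosen reference points \cite[Example~5.2]{LSJ}. That experiment suggests the question of this paper:
\begin{quote}
\emph{How does the solution of \eqref{Pz} move with $z$, and how many reference points are needed to see all of $E$?}
\end{quote}
Sensitivity analysis based on a constraint qualification does not answer it. Indeed, the Slater-type condition of \cite[Assumption~4.2]{LSJ} fails at every efficient $z$, and these are the points we want to recover.

\subsection{Error bounds and stability}
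For systems of convex polynomials, qualitative continuity in the right-hand side is classical and needs no Slater point; see \cite{BGKKT,BK}. Quantitative statements rest on error bounds. The linear case is due to Hoffman \cite{Hoffman} and the convex quadratic case to Wang and Pang \cite{WP}. For higher degrees, see \cite{Li,Ngai,Yang}.

For a fixed system of convex polynomials of degree at most $d$, the best general local exponent known to us is that of Borwein, Li and Yao \cite[Theorem~3.3]{BLY}:
\begin{equation}\label{BLYexp}
\max\left\{\frac{2}{(2d-1)^n+1},\ \binom{n-1}{\lfloor (n-1)/2\rfloor}^{-1}\frac1{d^n}\right\}.
\end{equation}
A chain of inequalities shows that no exponent above $d^{-n}$ is possible for even $d$; see \cite{BLY,Kollar}. The two values differ by a factor exponential in $n$. H\"older estimates for solution maps of polynomial programs appear in \cite{JLLP,LMNP}. They compare a perturbed problem with one fixed problem, whereas our question requires constants that are uniform in $z$.

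As in \cite{BGKKT,BLY,WP}, we successively restrict to directions along which some of the polynomials are affine or constant. Such directions are also central in \cite{SSW}. Our subspaces are selected by the two points being compared, rather than by a fixed right-hand side. This gives uniformity, and it lets a one-variable estimate replace the effective \L ojasiewicz inequalities behind \eqref{BLYexp}.

\subsection{Contributions}
For a finite list of polynomials, let $D_k$ be the product of its $k$ largest degrees. Here $D_0:=1$, constants count as having degree $1$, and the list is padded with ones if necessary. Thus affine functions do not affect $D_k$, and $D_k\le d^{\min\{k,r\}}$ if the list has $r$ non-affine members, of degree at most $d$. For problem \eqref{MP}, the list is $f_1,\ldots,f_p,g_1,\ldots,g_m$.
\begin{itemize}
\item First, we replace \eqref{BLYexp} by the optimal exponent $1/D_n$, with a constant independent of the right-hand side (Theorem~\ref{thm:eb}).
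\item Second, we prove that the solutions of \eqref{Pz} are H\"older continuous in $z$ with the optimal exponent $1/D_{n-1}$ (Theorem~\ref{thm:holder}).
\item Third, we find the exact exponent for two objectives without constraints (Theorem~\ref{thm:two}). For quartics it is $1/3$.
\item Last, we determine the worst-case number of random reference points needed to approximate $E$, up to a logarithmic factor (Theorem~\ref{thm:sample}).
\end{itemize}

Section~\ref{s2} collects the tools. The error bound is proved in Sect.~\ref{s3}, the dependence on $z$ is studied in Sect.~\ref{s4}, and sampling in Sect.~\ref{s5}. Section~\ref{s6} concludes.

\section{Preliminaries}\label{s2}

We use the Euclidean norm, and $B_R$ is the closed ball of radius $R$ about the origin. The letters $c,C$ denote positive constants that may change from line to line. Unless stated otherwise, they depend only on the given polynomials, $\lambda$ and $R$. We often use that $t\le Ct^\alpha$ for bounded $t\ge0$ and $0<\alpha\le1$.

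\begin{lemma}[{\cite[Theorem~8.8]{Rock}}]\label{lem:line}
Let $h\colon\R^n\to\R$ be convex. If $h$ is affine on one line with direction $v$, then there is $\ell(v)\in\R$ such that $h(x+tv)=h(x)+t\ell(v)$ for all $x\in\R^n$ and $t\in\R$.
\end{lemma}

These directions form a subspace $A(h)$ on which $\ell$ is linear. The kernel $L(h)\subseteq A(h)$ of $\ell$ consists of the directions along which $h$ is constant.

\begin{lemma}[{\cite[Lemma~3.1]{JPL}}]\label{lem:coercive}
A convex polynomial whose Hessian is positive definite at some point is strictly convex and coercive.
\end{lemma}

\begin{lemma}[John \cite{John}]\label{lem:john}
For every compact convex set $G\subset\R^n$ with nonempty interior, there are a point $w$ and an ellipsoid $\mathcal E$ centered at $0$ such that $w+\mathcal E\subseteq G\subseteq w+n\mathcal E$.
\end{lemma}

We need two more elementary facts. If $V,W$ range over a fixed finite family of subspaces, then equivalence of norms on $\R^n/(V\cap W)$ gives
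\begin{equation}\label{subspaces}
\dist(x,V\cap W)\le C\big(\dist(x,V)+\dist(x,W)\big),\qquad x\in\R^n.
\end{equation}
If a polynomial $\Phi$ has a global minimum, then Taylor's formula applied to a short gradient step gives
\begin{equation}\label{gradient}
\|\nabla\Phi(x)\|^2\le C\big(\Phi(x)-\min\Phi\big),\qquad x\in B_R.
\end{equation}

\section{Uniform error bounds}\label{s3}

We begin with the amount by which a convex polynomial drops at the midpoint of a segment.

\begin{lemma}\label{lem:mid}
Let $h$ be a convex polynomial of degree at most $d$. Let $x,x'\in B_R$ and $w:=(x+x')/2$. Then
\begin{align*}
\beta&:=\tfrac12\big(h(x)+h(x')\big)-h(w)\ \ge\ c\,\dist\big(x'-x,A(h)\big)^d,\\
\sigma&:=\max\{h(x),h(x')\}-h(w)\ \ge\ c\,\dist\big(x'-x,L(h)\big)^d.
\end{align*}
\end{lemma}

\begin{proof}
We prove the second inequality first, and may assume $x'-x\notin L(h)$. Write $(x'-x)/2=te+a$, where $a\in L(h)$, $e\perp L(h)$, $\|e\|=1$ and $0<t\le R$. Put
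\[
\phi(s):=h(w+se)-h(w)=\sum_{k=1}^d\phi_ks^k .
\]
By Lemma~\ref{lem:line}, $\phi\ne0$. Since $(w,e)$ ranges over a compact set, $\max_k|\phi_k|\ge c$. We have $\sigma=\max\{\phi(t),\phi(-t)\}$, and convexity gives $-\sigma\le-\phi(-s)\le\phi(s)\le\sigma$ for $|s|\le t$. Equivalence of norms on univariate polynomials of degree at most $d$ now yields $|\phi_k|t^k\le C\sigma$ for every $k$. Hence $\sigma\ge ct^d$.

For the first inequality, decompose with respect to $A(h)$ instead, and use $\phi(s):=h(w+se)-h(w)-s\langle\nabla h(w),e\rangle$. Again $\phi\neq0$, and $0\le\phi\le\phi(t)+\phi(-t)=2\beta$ on $[-t,t]$. The same argument applies.
\end{proof}

Now let $h_1,\ldots,h_N$ be convex polynomials of degrees $d_1,\ldots,d_N$. Write $A_l:=A(h_l)$ and $L_l:=L(h_l)$, and let $n_0\le n$ be the codimension of $\bigcap_lA_l$. An intersection over an empty index set is $\R^n$.

The next lemma is our main tool. It moves two points almost to their midpoint, in such a way that each polynomial is either unchanged or gains a definite amount of slack.

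\begin{lemma}\label{lem:main}
Let $x,x'\in B_R$, $I\subseteq\{1,\ldots,N\}$ and $V_0:=\bigcap_{l\in I}L_l$. Suppose that $0<\theta_0\le R$ and $\dist(x'-x,V_0)\le\theta_0$. Then there are a vector $v$ and an index set $J$, disjoint from $I$, such that
\[
|J|\le\min\{\dim V_0,n_0\},\qquad \|x'-x-v\|\le C\,\theta_0^{\,1/\prod_{l\in J}d_l},
\]
and the points $y:=x+v/2$ and $y':=x'-v/2$ satisfy, for every $l$,
\begin{itemize}
\item[(i)] $h_l(y)+h_l(y')\le h_l(x)+h_l(x')$;
\item[(ii)] $v\in L_l$ or $\max\{h_l(y),h_l(y')\}\le\max\{h_l(x),h_l(x')\}-\theta_0$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $\Delta:=x'-x$ and $w:=(x+x')/2$. Let $\beta_l\le\sigma_l$ be the quantities of Lemma~\ref{lem:mid} for $h_l$, and let $\Lambda\ge1$ be a common Lipschitz constant of the $h_l$ on $B_{3R}$. For a subspace $V$, set
\[
\theta(V):=\theta_0+\Lambda\dist(\Delta,V).
\]
These numbers are bounded, and $\theta(V_0)\le C\theta_0$. Start from $V=V_0$ and $J=\emptyset$, and perform the following steps as long as one of them applies to some $l$.
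\begin{itemize}
\item[(a)] If $V\not\subseteq A_l$ and $\beta_l\le\theta(V)$, replace $V$ by $V\cap A_l$ and add $l$ to $J$.
\item[(b)] If $V\subseteq A_l$, $V\not\subseteq L_l$ and $\sigma_l\le\theta(V)$, replace $V$ by $V\cap L_l$.
\end{itemize}
Each step lowers $\dim V$. Step (a) never uses an index of $I$ or an index already in $J$, and it strictly decreases $\bigcap_{l\in J}A_l$. This gives the assertions about $J$. Only finitely many subspaces can occur, so \eqref{subspaces} is available.

By Lemma~\ref{lem:mid} and \eqref{subspaces}, step (a) replaces $\theta=\theta(V)$ by at most $C\theta^{1/d_l}$. In step (b), let $u$ be the orthogonal projection of $\Delta$ onto $V$, and let $\ell_l$ be the linear form of Lemma~\ref{lem:line} for $h_l$. Since $|h_l(x')-h_l(x)|\le2\sigma_l$, we have
\[
|\ell_l(u)|=|h_l(x+u)-h_l(x)|\le2\sigma_l+\Lambda\|\Delta-u\|\le3\theta .
\]
Hence $\dist(\Delta,L_l)\le C\theta$, and step (b) replaces $\theta$ by at most $C\theta$.

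Let $V$ be the final subspace and $v$ the projection of $\Delta$ onto it. The bound on $\|\Delta-v\|$ follows from these estimates. Both $y$ and $y'$ are at distance $\|\Delta-v\|/2$ from $w$, so
\begin{equation}\label{near}
\max\{h_l(y),h_l(y')\}\le h_l(w)+\theta(V)-\theta_0 .
\end{equation}
If $V\not\subseteq A_l$, then $\sigma_l\ge\beta_l>\theta(V)$, and \eqref{near} gives (i) and (ii). If $V\subseteq A_l$, then (i) is an equality. In that case either $V\subseteq L_l$, or $\sigma_l>\theta(V)$ and \eqref{near} applies. So (ii) holds as well.
\end{proof}

In the applications, $x$, $x'$ and $\theta_0$ are bounded in terms of the data and $R$, and we enlarge $R$ without comment.

\begin{theorem}[Uniform error bound]\label{thm:eb}
Let $h_1,\ldots,h_N$ be convex polynomials on $\R^n$, and put $S(b):=\{x:h_l(x)\le b_l,\ l=1,\ldots,N\}$. For every $R>0$ there is $C>0$ such that
\[
\dist\big(x',S(b)\big)\le C\Big(\max_l\,[h_l(x')-b_l]_+\Big)^{1/D_{n_0}}
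\]
for all $x'\in B_R$ and all $b\in\R^N$ with $S(b)\cap B_R\ne\emptyset$. In particular, the bound holds with exponent $1/D_n$, and with exponent $d^{-\min\{n,N\}}$ if all degrees are at most $d$.
\end{theorem}

\begin{proof}
Let $\theta_0$ be the maximum on the right. It is bounded because $S(b)$ meets $B_R$, and we may assume that it is positive. Let $x\in B_{3R}$ be the point of $S(b)$ nearest to $x'$, and apply Lemma~\ref{lem:main} with $I=\emptyset$. By (ii), $y\in S(b)$. Therefore
\begin{equation}\label{nearest}
\|x'-x\|\le\|x'-y\|\le\tfrac12\|x'-x\|+\tfrac12\|x'-x-v\|.
\end{equation}
It follows that $\|x'-x\|\le\|x'-x-v\|\le C\theta_0^{1/D_{n_0}}$.
\end{proof}

A numerical solver returns a point that is feasible and optimal only up to a tolerance. The following corollary bounds its distance from an exact solution, uniformly in $z$.

\begin{corollary}\label{cor:tol}
Let $z\in K$ satisfy $\Sol(z)\cap B_R\ne\emptyset$, and let $\epsilon\ge0$. Suppose that $\hat x\in B_R$ satisfies
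\[
g_i(\hat x)\le\epsilon,\qquad f_j(\hat x)\le f_j(z)+\epsilon,\qquad F(\hat x)\le\bar f_z+\epsilon
\]
for all $i,j$. Then $\dist(\hat x,\Sol(z))\le C\epsilon^{1/D_n}$.
\end{corollary}

\begin{proof}
Consider the following system in $(x,t)\in\R^n\times\R^p$:
\[
g_i(x)\le0,\qquad f_j(x)-t_j\le0,\qquad t_j\le f_j(z),\qquad\lambda^Tt\le\bar f_z .
\]
Its solution set is $\{(x,f(x)):x\in\Sol(z)\}$, and $z$ enters only the right-hand side. It has the same non-affine degrees as \eqref{MP}, and $n_0\le n$. Apply Theorem~\ref{thm:eb} at $(\hat x,f(\hat x))$.
\end{proof}

The standard chain example (cf.\ \cite{BLY,Kollar}) shows that the exponent is optimal for every list of degrees.

\begin{example}\label{ex:chain}
Let $d_1\ge d_2\ge\cdots\ge d_n$ each be $1$ or even. The system
\[
x_1\ge0,\qquad x_i^{d_i}\le x_{i+1}\quad(i<n),\qquad x_n^{d_n}\le0
\]
has only the solution $0$. Further, smaller degrees can be supplied by redundant constraints $x_1^{d}\le1$. For $0\le s\le1$, the point
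\[
\gamma(s):=(s^{D_0},s^{D_1},\ldots,s^{D_{n-1}})
\]
violates the system by $s^{D_n}$ and has norm at least $s$. Hence $1/D_n$ cannot be increased in Theorem~\ref{thm:eb}. Taking these constraints and the objectives $f_j=-x_1$ shows the same for Corollary~\ref{cor:tol}.
\end{example}

\section{Dependence on the reference point}\label{s4}

From now on, $h_1,\ldots,h_N$ is the list $f_1,\ldots,f_p,g_1,\ldots,g_m$.

\subsection{H\"older continuity in the general case}
Moving $z$ perturbs the right-hand side of \eqref{Pz} in a special way, because $z$ itself stays feasible. This saves one degree in the exponent. Moreover, nothing is lost in passing from feasible points to optimal ones.

\begin{theorem}\label{thm:holder}
For every $R>0$ there is $C>0$ with the following property. If $z,z'\in K\cap B_R$, $\Sol(z)\cap B_R\neq\emptyset$ and $x'\in\Sol(z')\cap B_R$, then
\[
\dist\big(x',\Sol(z)\big)\le C\|z-z'\|^{1/D_{n-1}} .
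\]
In particular, if $\nabla^2F$ is positive definite at some point, then $H\colon K\to E$ is well defined and H\"older continuous with exponent $1/D_{n-1}$ on bounded subsets of $K$.
\end{theorem}

\begin{proof}
Put $\eta:=\|z-z'\|$, and let $x$ be the point of $\Sol(z)$ nearest to $x'$. We may assume that $\eta>0$ and $x\ne x'$. Let $w:=(x+x')/2\in K$.

If $w\in K_z\cap K_{z'}$, then $F(w)\ge\max\{F(x),F(x')\}$. Convexity then forces $F(w)=F(x)$, so $w\in\Sol(z)$, contrary to the choice of $x$. Hence there is $j$ with
\begin{equation}\label{violated}
f_j(w)>\min\{f_j(z),f_j(z')\}.
\end{equation}
In particular, $f_j$ is not constant. We distinguish two cases.

\emph{Case 1: $\dim L_j\le n-2$.} By \eqref{violated},
\[
\max\{f_j(x),f_j(x')\}-f_j(w)\le|f_j(z)-f_j(z')|\le C\eta .
\]
Lemma~\ref{lem:mid} gives $\dist(x'-x,L_j)\le C\eta^{1/d_j}$.

\emph{Case 2: $\dim L_j=n-1$.} Then $f_j=\phi(\langle e,\cdot\rangle)$ for a unit vector $e$ and a nonconstant convex polynomial $\phi$ in one variable. The finite endpoints of the interval $T(s):=\{t:\phi(t)\le\phi(s)\}$ are locally Lipschitz in $s$. This is clear if $\phi$ is affine. Otherwise,
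\[
\phi(t)=\phi(t_0)+(t-t_0)^{2k}\psi(t)\quad\text{with }\psi>0,
\]
where $t_0$ is the only critical point of $\phi$. Then $\chi(t):=(t-t_0)\psi(t)^{1/(2k)}$ is a diffeomorphism of $\R$, and the endpoints are $\chi^{-1}(\pm|\chi(s)|)$.

Suppose that $f_j(w)>f_j(z)$; the other possibility in \eqref{violated} is symmetric. The interval $T(\langle e,z\rangle)$ contains $\langle e,x\rangle$ but not $\langle e,w\rangle$. Since $\langle e,x'\rangle\in T(\langle e,z'\rangle)$, we obtain
\[
\dist(x'-x,L_j)=|\langle e,x'-x\rangle|\le2\dist\big(\langle e,x'\rangle,T(\langle e,z\rangle)\big)\le C\eta .
\]

Now apply Lemma~\ref{lem:main} with $I=\{j\}$. Take $\theta_0=C\eta^{1/d_j}$ in Case 1 and $\theta_0=C\eta$ in Case 2, with $C$ so large that also $\theta_0\ge\max_k|f_k(z)-f_k(z')|$. In Case 1 we have $|J|\le n-2$ and $j\notin J$, and in Case 2 we have $|J|\le n-1$. So in both cases
\[
\|x'-x-v\|\le C\eta^{1/D_{n-1}} .
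\]
By (ii), $y\in K_z$ and $y'\in K_{z'}$, so $F(y)\ge F(x)$ and $F(y')\ge F(x')$. By (i), $F(y)+F(y')\le F(x)+F(x')$. Therefore $y\in\Sol(z)$, and \eqref{nearest} gives the estimate.

Under the Hessian condition, Lemma~\ref{lem:coercive} shows that $H(z)$ exists and is unique. It stays bounded for bounded $z$ because $F(H(z))\le F(z)$.
\end{proof}

\begin{remark}
If every objective is strictly convex, then $L_j=\{0\}$ for all $j$. The two cases above then give the exponent $1/\max_j\deg f_j$, whatever the constraints and the dimension. Strict convexity of $F$ alone gives no such improvement, as the next example shows.
\end{remark}

\begin{example}\label{ex:hybrid}
Let $n\ge2$, and take degrees as in Example~\ref{ex:chain} with $d_1\ge2$. Put $D:=D_{n-1}$ and
\begin{gather*}
K:=\{x: x_1\ge0,\ x_i^{d_i}\le x_{i+1}\ (i<n),\ x_n\le1\},\\
f_1(x):=x_n,\qquad f_2(x):=-x_1+\mu\|x\|^2,\qquad\mu\in\{0,1\}.
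\end{gather*}
Every $x\in K$ satisfies $x\ge\gamma(x_1)\ge0$, and $x_n=x_1^D$ only if $x=\gamma(x_1)$. Thus all efficient solutions lie on the curve $\gamma$, and $0\in E$. The values of $s$ with $\gamma(s)\in K_z$ form an interval, and $F\circ\gamma$ is strictly convex. So \eqref{Pz} has a unique solution $H(z)=\gamma(s(z))$.

Choose $s_*\in(0,1]$ such that $f_2\circ\gamma$ and $F\circ\gamma$ strictly decrease on $[0,s_*]$. Then
\begin{equation}\label{lower}
\|H(z)\|\ge s(z)\ge\min\{s_*,z_n^{1/D}\},
\end{equation}
since otherwise a slightly larger $s$ would be feasible and better. For $z=(0,\ldots,0,t)$ with small $t>0$, this gives $\|H(z)-H(0)\|\ge\|z\|^{1/D}$.

With $\mu=0$, the exponent in Theorem~\ref{thm:holder} is therefore optimal for every such list of degrees, already for two linear objectives. With $\mu=1$, we have $\nabla^2F\succ0$ everywhere. If $d_{n-1}\ge2$, the added quadratic changes none of $D_0,\ldots,D_{n-1}$.
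\end{example}

\subsection{Two objectives without constraints}
Example~\ref{ex:hybrid} uses affine functions, which $D_{n-1}$ does not count. When the data consist of just two objectives, a different exponent appears.

\begin{theorem}\label{thm:two}
Let $p=2$ and $m=0$, and let $f_1,f_2$ have degree at most $d$, where $d$ is even. Suppose that $\nabla^2F$ is positive definite at some point. Then $H$ is locally H\"older continuous with exponent
\[
\alpha:=\min\Big\{1,\frac4{d(d-1)}\Big\}.
\]
\end{theorem}

\begin{proof}
Note that $\alpha\le2/d$. Let $x^*$ be the minimizer of $F$. For $b\in f_j(\R^n)$, let $X_j(b)$ be the minimizer of $F$ on $\{f_j\le b\}$. Then $X_j(b)=x^*$ if $b\ge f_j(x^*)$, and $f_j(X_j(b))=b$ otherwise.

The inequality $f_j(z)<f_j(x^*)$ holds for at most one $j$. If it does, then $X_j(f_j(z))$ has the same value of $f_j$ as $z$ and no larger value of $F$. It therefore lies in $K_z$ and equals $H(z)$. Consequently,
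\[
H(z)=X_1(f_1(z))+X_2(f_2(z))-x^*
\]
for all $z$, and it suffices to study $X\circ f_1$, where $X:=X_1$.

The map $X$ is locally bounded and semi-algebraic. A semi-algebraic map of one variable that satisfies an $\alpha$-H\"older estimate at each fixed point is locally $\alpha$-H\"older. Indeed, it is analytic off a finite set, and at an exceptional point $b$ its one-sided Puiseux expansions bound the derivative at $b'$ by $C|b'-b|^{\alpha-1}$. So below we may let constants depend on the base point.

\emph{Levels above the infimum.} Let $\inf f_1<b\le f_1(x^*)$, and let $b'\le f_1(x^*)$ be close to $b$. Put $x:=X(b)$ and $x':=X(b')$. Slater's condition gives Lagrange multipliers $\nu,\nu'\ge0$ for these two points. Thus $x$ minimizes $\Phi:=F+\nu f_1$, and $x'$ minimizes $\Phi+(\nu'-\nu)f_1$. Hence
\[
\Phi(x')-\Phi(x)\le|\nu-\nu'|\,|b-b'|,\qquad\nabla\Phi(x')=(\nu-\nu')\nabla f_1(x').
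\]
Since $b>\inf f_1$, we have $\|\nabla f_1(x')\|\ge c$. By \eqref{gradient}, it follows that $\Phi(x')-\Phi(x)\le C|b-b'|^2$. Lemma~\ref{lem:mid} for the strictly convex polynomial $\Phi$ now gives $\|x'-x\|\le C|b-b'|^{2/d}$.

\emph{The lowest level.} Suppose that $b_0:=\inf f_1$ is attained, and translate so that $X(b_0)=0$. Put $L:=L(f_1)$. By Lemma~\ref{lem:mid}, $f_1(x)-b_0\ge c\dist(x,L)^d$ on bounded sets. Also, $0$ minimizes $F$ on $L$, so $\nabla F(0)\perp L$.

As $\nabla^2F(0)$ is positive semidefinite, $L$ has a complement $W$ such that $\langle\nabla^2F(0)u,v\rangle=0$ for all $u\in W$ and $v\in L$. For small $a\ge0$, write $X(b_0+a^2)=u+v$ accordingly. Then $\|u\|\le Ca^{2/d}$. Put $\Psi(\xi):=F(\xi+v)-F(\xi)$. Its second derivatives are $O(\|v\|)$ on bounded sets, so
\[
\Psi(0)-2\Psi(u)+\Psi(2u)\le C\|u\|^2\|v\| .
\]
We estimate the three terms. Lemma~\ref{lem:mid} gives $\Psi(0)\ge c\|v\|^d$. Since $f_1(u)=f_1(u+v)$, optimality gives $\Psi(u)\le0$. Convexity and the choice of $W$ give
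\[
\Psi(2u)\ge\langle\nabla F(2u),v\rangle\ge-C\|u\|^2\|v\| .
\]
Hence $\|v\|^{d-1}\le C\|u\|^2$, and $\|X(b_0+a^2)\|\le Ca^\alpha$. So $a\mapsto X(b_0+a^2)$ is locally $\alpha$-H\"older. Finally, $\sqrt{f_1-b_0}$ is locally Lipschitz by \eqref{gradient}, which completes the proof.
\end{proof}

For $d=2$ the theorem gives Lipschitz continuity. For even $d\ge4$ and $n\ge3$, the following example shows that its exponent is optimal.

\begin{example}
Let
\[
P(u,v):=u^2(7-v+v^2)+2(u^2+v^2)^{d/2}.
\]
The Hessian of the last term is at least $\operatorname{diag}(2d\,v^{d-2},0)$, so
\[
\nabla^2P\succeq\begin{pmatrix}2(7-v+v^2)+2d\,v^{d-2}&2u(2v-1)\\2u(2v-1)&2u^2\end{pmatrix}.
\]
This matrix has nonnegative diagonal and determinant $4u^2(6+3v-3v^2+d\,v^{d-2})$. The last factor is nonnegative for $|v|\le1$, and is at least $6+3v+v^2>0$ for $|v|\ge1$. Hence $P$ is convex. Put
\[
f_1(x):=x_1^2+x_2^d,\qquad f_2(x):=-x_2+P(x_2,x_3)+\sum_{i>3}x_i^2 .
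\]
Then $\nabla^2F\succ0$ wherever $x_2\ne0$, and $H(0)=X_1(0)=0$. Since $\nabla F(0)\neq0$, we have $f_1(x^*)>0$.

For $z=(a,0,\ldots,0)$ with small $a>0$, it follows that $H(z)=X_1(a^2)=(0,u,v,0,\ldots,0)$, where $u^d=a^2$ and $\partial_vP(u,v)=0$. The last equation reads
\[
u^2=2u^2v+2d\,v(u^2+v^2)^{d/2-1}.
\]
Since $v\to0$ as $a\to0$, it implies $u^2\le C|v|^{d-1}$. Therefore $\|H(z)-H(0)\|\ge c\|z\|^{4/(d(d-1))}$.
\end{example}

\section{Sampling efficient solutions}\label{s5}

We return to the experiment of \cite{LSJ}. By Theorem~\ref{thm:holder}, reference points within distance $c\epsilon^{D_{n-1}}$ of an efficient solution produce outputs within distance $\epsilon$ of it. This gives the sampling exponent $nD_{n-1}$. The optimal exponent is
\[
\kappa:=D_0+D_1+\cdots+D_{n-1},
\]
because the set of good reference points is longer in some directions than in others.

\begin{theorem}\label{thm:sample}
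Suppose that $K$ is compact with nonempty interior, and that \eqref{Pz} has a unique solution for every $z\in K$. Then there are $c,C>0$ such that the following hold for $0<\epsilon\le\frac12\operatorname{diam}K$.
\begin{itemize}
\item[(i)] For every $\bar x\in E$, we have $\vol\{z\in K:\|H(z)-\bar x\|\le\epsilon\}\ge c\epsilon^\kappa$.
\item[(ii)] Let $z^1,\ldots,z^M$ be independent and uniformly distributed in $K$. The Hausdorff distance between $\{H(z^1),\ldots,H(z^M)\}$ and $E$ exceeds $\epsilon$ with probability at most $C\epsilon^{-n}\exp(-cM\epsilon^\kappa)$.
\end{itemize}
\end{theorem}

\begin{proof}
Fix $\bar x\in E$. No constant below depends on it. For $\delta\ge0$, put
\[
G_\delta:=\{x\in K:f_j(x)\le f_j(\bar x)+\delta,\ j=1,\ldots,p\},\qquad r(\delta):=\max_{x\in G_\delta}\|x-\bar x\| .
\]
Every point of $G_0$ solves $({\rm P}_{\bar x})$, so $G_0=\{\bar x\}$. There is $\bar\delta>0$, independent of $\bar x$, with $G_{\bar\delta}=K$. The nondecreasing function $r$ is right-continuous by compactness. It is left-continuous because convexity gives $r(t\delta)\ge t\,r(\delta)$ for $0\le t\le1$.

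Choose $\delta\in(0,\bar\delta]$ with $r(\delta)=\epsilon$, and write $G:=G_\delta=\{x:h_l(x)\le b_l\text{ for all }l\}$. If $z\in G$, then $H(z)\in K_z\subseteq G$. So (i) will follow from $\vol G\ge c\epsilon^\kappa$.

The set $G$ contains $\bar x+(\delta/\bar\delta)(K-\bar x)$, and hence a ball of radius $c\delta$. Take $w$ and $\mathcal E$ from Lemma~\ref{lem:john}, and let $a_0\ge\cdots\ge a_{n-1}$ be the semi-axes of $\mathcal E$. Every $(i+1)$-dimensional ball has a diameter orthogonal to the first $i$ axes. Thus
\begin{equation}\label{balls}
\text{every $(i+1)$-dimensional ball in $G$ has radius at most $na_i$.}
\end{equation}
In particular, $\delta\le Ca_{n-1}$. We claim that
\begin{equation}\label{axes}
a_i\ge c\,\epsilon^{D_i},\qquad i=0,\ldots,n-1.
\end{equation}

Fix $i$ and put $\varrho:=3na_i$. Let $\Lambda$ be a common Lipschitz constant of the $h_l$ on the set of points within distance $3n\operatorname{diam}K$ of $K$. Define
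\[
I:=\{l:b_l-h_l(w)\le\Lambda\varrho\},\qquad V_0:=\bigcap_{l\in I}L_l .
\]
Every point of $G+V_0$ within distance $\varrho$ of $w$ belongs to $G$. Indeed, the inequalities with $l\in I$ are invariant under $V_0$, and the others have enough slack at $w$. By \eqref{balls}, $\dim V_0\le i$. In particular, $I\ne\emptyset$.

\emph{Case 1: $\dim V_0=i$.} Then $\dist(\xi-w,V_0)\le\varrho$ for all $\xi\in G$. Otherwise $[w,\xi]+V_0$ would contain an $(i+1)$-dimensional half-ball with center $w$ and radius $\varrho$. This half-ball lies in $G$ and contains a ball of radius $\varrho/2>na_i$, contradicting \eqref{balls}. In this case put $e:=1$.

\emph{Case 2: $\dim V_0\le i-1$.} For $\xi\in G$, both points $w\pm(\xi-w)/n$ lie in $G$. Lemma~\ref{lem:mid} gives $\dist(\xi-w,L_l)^{d_l}\le Ca_i$ for $l\in I$. In this case put $e:=\max_{l\in I}d_l$.

In both cases, using \eqref{subspaces} in the second, we have $\dist(\xi-w,V_0)\le Ca_i^{1/e}$ for all $\xi\in G$. Choose $x'\in G$ with $\|x'-\bar x\|=\epsilon$. Apply Lemma~\ref{lem:main} with $x=\bar x$ and $\theta_0=Ca_i^{1/e}$, where $C$ is so large that also $\theta_0\ge\delta$. Part (ii) of that lemma gives $\bar x+v/2\in G_0$, so $v=0$. In both cases $e\prod_{l\in J}d_l\le D_i$. Therefore
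\[
\epsilon=\|x'-\bar x-v\|\le Ca_i^{1/D_i},
\]
which proves \eqref{axes}. Hence $\vol G\ge c\,a_0\cdots a_{n-1}\ge c\epsilon^\kappa$, and (i) follows.

For (ii), take an $(\epsilon/2)$-net of $E$ consisting of at most $C\epsilon^{-n}$ points of $E$. By (i), a given net point has no output within distance $\epsilon/2$ with probability at most $\exp(-cM\epsilon^\kappa)$. All outputs lie in $E$, so a union bound finishes the proof.
\end{proof}

\begin{remark}
If $K$ is unbounded but $E$ is bounded, as in \cite[Example~5.2]{LSJ}, one samples from the intersection of $K$ with a large box containing $E$. Adding the box to the constraints changes neither $E$, nor the outputs, nor $\kappa$. So the theorem still applies.
\end{remark}

We close the section by showing that $\kappa$ cannot be lowered.

\begin{example}
In Example~\ref{ex:hybrid}, let $0<\epsilon<s_*$. By \eqref{lower}, $\|H(z)\|\le\epsilon$ forces $z_n\le\epsilon^D$. The set $\{z\in K:z_n\le\epsilon^D\}$ is the image of $K$ under $\operatorname{diag}(\epsilon^{D_0},\ldots,\epsilon^{D_{n-1}})$, so it has probability exactly $\epsilon^\kappa$. Thus at least $\frac12\epsilon^{-\kappa}$ reference points are needed to come within $\epsilon$ of the efficient solution $0$ with probability $1/2$.

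For instance, take $n=5$, quadratic constraints, $\mu=0$ and $\lambda=(1,1)$. Then $\kappa=31$, and we may take $s_*=16^{-1/15}>1/2$. Even the accuracy $\epsilon=1/2$ requires $2^{30}$ reference points, although $E$ is a smooth arc.
\end{example}

\section{Conclusions and further remarks}\label{s6}

With convex polynomial data, the hybrid method is quantitatively stable even where Slater's condition fails. Its worst-case behavior is described by three exponents: $1/D_n$ for the solver tolerance, $1/D_{n-1}$ for the reference point, and $D_0+\cdots+D_{n-1}$ for random sampling. The last one shows that the sampling scheme of \cite{LSJ} does recover the whole efficient set, but that the number of reference points it needs can grow doubly exponentially with the dimension.

Two refinements are not settled here. One is to decide for which lists of degrees the logarithmic factor implied by Theorem~\ref{thm:sample} is necessary. The other is to find the exact H\"older exponent when affine functions are counted too. For data of even degree at most $d$ and $p\ge2$, it is $d^{-(n-1)}$ when $p+m\ge n+1$, since the bounds $x_1\ge0$ and $x_n\le1$ are then not needed in Example~\ref{ex:hybrid}. Theorem~\ref{thm:two} treats $p+m=2$ with $n\ge3$, and the range $3\le p+m\le n$ remains open.

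\end{document}
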